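# The Limits of Non-Singular Adversarial Robustness: A Product Law and a Collapse of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed neural network can be attacked through its inputs and through its stored weights. Tsai, Hsu, Yu and Chen argued that the two threats must be assessed jointly, and they studied the damage that a joint attack does to a given network. We ask what joint robustness *any* network can have. The attacker changes the weights once, by a relative amount $\epsilon_w$ per entry, and then moves each input by $\epsilon_x$ per coordinate.

We first prove a product law. On $d$-dimensional subgaussian data, every network with a fully connected first layer of width $m$ is reduced to guessing once $\epsilon_x\epsilon_w\gg\sqrt{\log(md)/d}$, whatever its depth and whatever the labels. The law is tight up to a logarithm, and singular tests cannot detect it. A ReLU network of width $2d$ tolerates a constant $\epsilon_x$ alone and a constant $\epsilon_w$ alone on a task where tolerating both takes width $e^{\Theta(d)}$.

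We then prove that, on arbitrary bounded data, joint robustness collapses depth. Every network that is jointly robust at constant radii is matched, in robust error and in input radius, by a two-layer ReLU network of width $d\,m^{O(\log m)}$ with weight radius $\Omega(1/\log^2 m)$. Up to such losses, the tasks that admit jointly robust networks are exactly those that remain robustly solvable under Gaussian noise of standard deviation $\sqrt d/\mathrm{polylog}\,d$ per coordinate.

**Index Terms:** non-singular adversarial robustness, input perturbation, weight perturbation, lower bound, depth, neural network

## 1. Introduction

Small changes to an input can change the prediction of a neural network [1], and so can small changes to its weights [2, 3]. Tsai et al. [4] call robustness to one of these perturbations *singular*, and robustness to their combination *non-singular*. They derive margin bounds under joint $\ell_\infty$ perturbations and turn them into regularizers. Their experiments suggest that singular robustness can be a misleading measure of overall robustness.

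Margin bounds and experiments concern particular networks. They leave open whether the gap between singular and non-singular robustness is a defect of training or a limit shared by all networks. They also do not tell us which tasks have jointly robust classifiers of reasonable size.

This paper answers both questions. Our lower bounds hold against a weak attacker, who touches only the first layer and must use the same corrupted weights for every input, as with a tampered checkpoint. Such an attacker may be harmless alone. With the help of a small input perturbation, however, it can make the network behave as if a very large vector had been added to the input. Our contributions are the following.

- **A product law (Theorem 1).** On subgaussian data, nontrivial joint robustness forces $\epsilon_x\epsilon_w=O(\sqrt{\log(md)/d})$. Nothing is assumed about the labels or the later layers.
- **Matching constructions (Theorems 2 and 3).** For centered data and first-layer perturbations, the curve $\epsilon_x\epsilon_w\asymp d^{-1/2}$ is attained on every task with well-separated classes. With all layers perturbed, it is attained on an explicit task. Beyond the curve, the optimal width for that task is $\exp\Theta(\epsilon_x^2\epsilon_w^2d)$.
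- **A collapse of depth (Theorems 4 and 5).** For every bounded distribution, we characterize joint robustness, up to quasi-polynomial width and polylogarithmic factors in the weight radius, by a quantity that does not mention networks. Two layers attain it, even against an attacker who perturbs all weights afresh for each example.

## 2. Related Works

The closest work is [4], which introduced the problem. Certificates and generalization bounds for weight perturbations alone appear in [3, 5], and [6] uses simultaneous perturbations as a training device. Garg et al. [7] showed experimentally that an $\ell_\infty$-small weight change and an input trigger together create a backdoor. This is an instance of our threat model. Backdoors have also been built by editing weights directly [8], and rank-one updates are a standard way to attach a chosen response to a chosen direction [9]. Evans and Tanner [10] compute the smallest weight change that produces a prescribed change in a given network's output. These works give no limit that holds for all networks, and we know of no earlier such limit for joint perturbations.

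Among known limits, Tramèr and Boneh [11] prove trade-offs between types of input perturbation on a specific distribution. Bubeck and Sellke [12] prove that smooth interpolation of noisy labels needs polynomial overparameterization. Our law needs no label noise, and the cost of exceeding it is exponential. Rauchwerger et al. [13] compress networks of fixed depth whose normalized weights are bounded in every layer. Our collapse theorem restricts neither the depth nor the later layers.

Several ideas in our proofs come from elsewhere. Confusing a receiver by adding other legitimate messages is the symmetrization argument for arbitrarily varying channels [14, 15]. Gaussian-smoothed classifiers are those of randomized smoothing [16]. Simplifying a measure by exponential tilting is in the spirit of [17]. Obtaining a weighted vote from a minimax theorem is familiar from threshold circuits and boosting [18, 19].

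## 3. Main Results

Section 3.1 fixes the model. Section 3.2 works through a two-layer example and extracts the attack behind all our lower bounds. Section 3.3 gives the product law, and Section 3.4 gives the collapse of depth.

### 3.1. Notations and Preliminary

We write $\|W\|_{\max}$ for the largest absolute entry of $W$, $\mathbb B_x(\epsilon)$ for the closed $\ell_\infty$ ball around $x$, and $\rho(t)=\max(t,0)$. A random vector $\xi$ is *$\kappa$-subgaussian* if $\mathbb E e^{\langle\lambda,\xi\rangle}\le e^{\kappa^2\|\lambda\|_2^2/2}$ for all $\lambda$. Probability spaces are completed, so projections of Borel sets are measurable.

**Preliminary.** A task is a distribution of pairs $(x,y)\in\mathbb R^d\times\{\pm1\}$. A score $f$ errs when $yf(x)\le0$. A *network of width $m$* is any function

$$f(x)=F(Wx),\qquad W\in\mathbb R^{m\times d},\qquad F:\mathbb R^m\to\mathbb R\ \text{ Borel}.$$

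Thus width always refers to the first layer. The map $F$ contains the biases, the activations and any number of further layers of any size.

A weight perturbation of radius $\epsilon_w$ moves each entry of a weight matrix or bias vector by at most $\epsilon_w$ times the largest absolute entry of that matrix or vector. These are the balls of [4], with each radius measured in the scale of its layer. Some normalization is needed, since scaling up a ReLU network makes any absolute radius negligible. We use three errors:

$$
\begin{aligned}
R_1(f;\epsilon_x,\epsilon_w)&=\sup_{\hat W}\ \Pr\big[\exists \hat x\in\mathbb B_x(\epsilon_x):\ yF(\hat W\hat x)\le0\big],\\
R_{\rm all}(f;\epsilon_x,\epsilon_w)&=\sup_{\hat f}\ \Pr\big[\exists \hat x\in\mathbb B_x(\epsilon_x):\ y\hat f(\hat x)\le0\big],\\
R^*(f;\epsilon_x,\epsilon_w)&=\Pr\big[\exists \hat f,\ \exists \hat x\in\mathbb B_x(\epsilon_x):\ y\hat f(\hat x)\le0\big].
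\end{aligned}
$$

Here $\hat W$ ranges over perturbations of the first weight matrix, and $\hat f$ ranges over perturbations of all layers of a ReLU network $f$. The first two attackers fix the weights before the example is drawn. The third chooses them per example, which is the setting of the margin bounds in [4]. Clearly $R_1\le R_{\rm all}\le R^*$.

### 3.2. Case Study: Joint perturbation of a two-layer network

Let $d=2h$ and split $x=(x^+,x^-)$ into halves. In the **contrast task**, $y$ is uniform, $x^y$ is uniform on $\{\pm1\}^h$, and $x^{-y}=0$. The classifier must say which half of an image is textured. The vector $x$ is $1$-subgaussian.

Let $h$ be a power of two, let $H$ be an $h\times h$ Hadamard matrix, and put

$$f(x)=\|Hx^+\|_1-\|Hx^-\|_1 .$$

Since $|t|=\rho(t)+\rho(-t)$, this is a bias-free two-layer ReLU network of width $2d$ with weights in $\{0,\pm1\}$. Perturb the input by $\delta$, the first layer by $\Delta$, and the output layer as well. The pre-activations change by $e=W\delta+\Delta x+\Delta\delta$, so

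$$y\hat f(\hat x)\ge(1-\epsilon_w)\|Hx^y\|_1-(1+\epsilon_w)\|e\|_1 .$$

We have $\|Hx^y\|_2=h$ and $\mathbb E\|Hx^y\|_4^4\le3h^3$. By the inequalities of Hölder and Markov, $\|Hx^y\|_1\ge\sqrt{\eta/3}\,h^{3/2}$ with probability at least $1-\eta$. For fixed $\Delta$, the three parts of $e$ satisfy

$$\frac{\|W\delta\|_1}{4h^{3/2}}\le\epsilon_x,\qquad \frac{\mathbb E\|\Delta x\|_1}{4h^{3/2}}\le\epsilon_w,\qquad \frac{\|\Delta\delta\|_1}{4h^{3/2}}\le\epsilon_x\epsilon_w\sqrt{2d}.$$

Hence $R_{\rm all}\le2\eta$ whenever $\epsilon_x$, $\epsilon_w$ and $\epsilon_x\epsilon_w\sqrt d$ are below a constant depending only on $\eta$. Both singular radii are independent of the dimension.

The cross term looks like slack in the analysis, but an attacker can realize it in every network. For $u\in\{\pm1\}^d$, $a>0$ and $v\in\mathbb R^d$, define

$$P_u=I-\frac{uu^\top}{d},\qquad T_u(x)=P_ux+au,\qquad \hat W_{u,v}=W+\frac{(WP_uv)\,u^\top}{ad}.$$

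Call $(u,v)$ *admissible* if $\hat W_{u,v}$ is a perturbation of radius $\epsilon_w$.

**Lemma 1 (triggered shift).** *Let $u$ be uniform on $\{\pm1\}^d$.*

1. *For all $x$ and $v$, we have $F(\hat W_{u,v}T_u(x))=f(T_u(x+v))$.*
2. *For every $x$, we have $\Pr_u[T_u(x)\notin\mathbb B_x(2a)]\le\|x\|_2^2/(ad)^2$.*
3. *If $v$ is $\sigma$-subgaussian and independent of $u$, then $(u,v)$ is inadmissible with probability at most $2m\exp(-a^2\epsilon_w^2d/(2\sigma^2))$.*

*Proof:* Part 1 follows from $\langle u,T_u(x)\rangle=ad$. For part 2, note that $T_u(x)-x=(a-\langle u,x\rangle/d)u$, and apply Chebyshev's inequality to $\langle u,x\rangle$. For part 3, admissibility means $\|WP_uv\|_\infty\le a\epsilon_wd\,\|W\|_{\max}$. Each row of $WP_u$ has Euclidean norm at most $\sqrt d\,\|W\|_{\max}$. The subgaussian tail bound and a union bound over the rows finish the proof. ∎

The attacker can therefore add a vector $v$ whose coordinates have size about $\epsilon_x\epsilon_w\sqrt{d/\log m}$. When this is large, $v$ can be another data point $x'$. The network then sees $x+x'$ and cannot tell which of the two it was asked to classify.

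### 3.3. The product law

We state the law for mixtures, so that the data may have clusters with arbitrary centers.

**Theorem 1 (product law).** *Let $\mathbb E\|x\|_2^2\le d$ and $x=\mu_c+\xi$, where $\mu_1,\dots,\mu_J$ are fixed vectors and $\xi$ is $\kappa$-subgaussian. The joint law of $(c,\xi,y)$ is otherwise arbitrary. Let*

$$R_0=\sum_{j=1}^J\min\{\Pr[c=j,y=1],\ \Pr[c=j,y=-1]\}$$

*be the best error achievable from the cluster index alone. For every network $f$ of width $m$ and all $\epsilon_x,\epsilon_w\in(0,1]$,*

$$R_1(f;\epsilon_x,\epsilon_w)\ \ge\ R_0-\frac{\kappa}{\epsilon_x\epsilon_w}\sqrt{\frac{2J\ln(2md)}{d}}-\frac{5}{\epsilon_x^2d}.\tag{1}$$

*If the weight ball is replaced by $\|\hat W-W\|_F\le\epsilon_w\|W\|_F$, it suffices that $\xi$ has mean zero and covariance at most $\kappa^2I$, and at every width*

$$R_1(f;\epsilon_x,\epsilon_w)\ \ge\ R_0-3\Big(\frac{J\kappa^2}{\epsilon_x^2\epsilon_w^2d}\Big)^{1/3}-\frac4{\epsilon_x^2d}.\tag{2}$$

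*Proof:* See Appendix A.1.

For $J=1$ and balanced labels, $R_0=1/2$ is the error of guessing. The ball in (2) is the kind used in [6].

The next theorem shows that, for first-layer perturbations, the curve $\epsilon_x\epsilon_w\asymp d^{-1/2}$ is attained on every centered task whose classes are separated by a constant fraction of $\sqrt d$.

**Theorem 2 (first-layer weight and input joint perturbation).** *Suppose $\mathbb E xx^\top\preceq\kappa^2I$. Suppose a Borel score $f_0$ is correct on the whole Euclidean ball of radius $r\sqrt d$ around $x$ with probability at least $1-\alpha$. Then $f_0$ is computed by a network $f$ of width less than $4d$ such that*

$$R_1(f;\epsilon_x,\epsilon_w)\le\alpha+16\kappa^2\epsilon_w^2/r^2\qquad\text{whenever}\quad\epsilon_x+2\epsilon_x\epsilon_w\sqrt d\le r/2 .$$

*Proof:* See Appendix A.2.

The dependence of (1) on the width is also correct, even when all layers are perturbed.

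**Theorem 3 (all-layer and input joint perturbation).** *There is an absolute constant $C$ with the following property. For the contrast task and every $\Lambda\in[d^{-1/2},1/70]$, some two-layer ReLU network $f$ of width at most $d\,e^{C\Lambda^2d}$ satisfies*

$$R_{\rm all}(f;\epsilon_x,\epsilon_w)\le10^{-4}\qquad\text{for all }\epsilon_x,\epsilon_w\le\tfrac1{200}\text{ with }\epsilon_x\epsilon_w\le\Lambda .$$

*Proof:* See Appendix A.3.

On the same task, (1) shows that $R_1\le1/4$ and $\epsilon_x^2d\ge40$ imply $\ln(2md)\ge\epsilon_x^2\epsilon_w^2d/128$. So for radii at most $1/200$ with $\epsilon_x^2\epsilon_w^2d\ge256\ln(2d)$, the least width that achieves $R_{\rm all}\le1/4$, over all depths, is

$$\exp\Theta(\epsilon_x^2\epsilon_w^2d).$$

At small constant radii, passing both singular tests takes width at most $2d$ by Section 3.2. Passing the joint test takes width $e^{\Theta(d)}$.

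### 3.4. Collapse of depth under non-singular robustness

On the contrast task, two layers were as good as any depth. Up to quasi-polynomial losses, this holds for every task. In this subsection the only assumption on the data is $x\in[-1,1]^d$.

**Theorem 4 (collapse of depth).** *Let $f$ be any network of width $m$. Let $\epsilon_x,\epsilon_w\in(0,1]$, $\gamma\in(0,1)$ and $d\ge32/(\gamma^3\epsilon_x^2)$, and put*

$$B=\frac{2^{21}\ln^2(4m/\gamma)}{\gamma^8(\epsilon_x\epsilon_w)^4}.$$

*There is a two-layer ReLU network $f'$ of width $\lceil d\,e^{11B}\rceil$, with output weights $\pm1$, such that*

$$R^*\Big(f';\ (1-\gamma)\epsilon_x,\ \frac1{50B}\Big)\ \le\ R_1(f;\epsilon_x,\epsilon_w)+2\gamma .$$

The hypothesis concerns the weakest of our three attackers, and the conclusion concerns the strongest. The depth of $f$ and the sizes of its later layers do not appear.

The proof passes through a property of the task alone. Let $g\sim N(0,I_d)$, and let $\mathcal S_\sigma$ consist of all functions $S(x)=\mathbb E\,\phi(x+\sigma g)$ with $\phi:\mathbb R^d\to[0,1]$ Borel. Define

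$$G_\sigma(r)=\inf_{S\in\mathcal S_\sigma}\ \mathbb E\sup_{x'\in\mathbb B_x(r)}\big|S(x')-\mathbb 1(y=1)\big|.$$

This is the least error of any randomized decision rule when an adversary first moves the input by $r$ and Gaussian noise of standard deviation $\sigma$ is then added to each coordinate.

**Theorem 5 (characterization by Gaussian noise).**

*(a) Under the assumptions of Theorem 4, with $\sigma=\gamma\epsilon_x\epsilon_w\sqrt{d/(8\ln(4m/\gamma))}$,*

$$G_\sigma((1-\gamma)\epsilon_x)\le R_1(f;\epsilon_x,\epsilon_w)+\gamma .$$

*(b) Let $0<\sigma\le\sqrt d$, $r\in[0,1]$, $\gamma\in(0,1)$ and $B=2^{15}d^2/(\gamma\sigma)^4$. Some two-layer ReLU network $f'$ of width $\lceil d\,e^{11B}\rceil$, with output weights $\pm1$, satisfies*

$$R^*\big(f';\,r,\,1/(50B)\big)\le G_\sigma(r)+\gamma .$$

*Proof:* See Appendix A.4. Theorem 4 follows by using the $\sigma$ of (a) in (b).

Applying (a), then (b), then $R_1\le R^*$ gives an equivalence.

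**Corollary.** *Fix a task in each dimension $d$, and fix $r\in(0,1]$ and $\alpha\ge0$. Prefix each statement below by "for all $0<r'<r$ and $\alpha'>\alpha$ there is $C$ such that, for all large $d$". The resulting statements are equivalent.*

1. *Some network of width at most $\exp(\ln^Cd)$ has $R_1(f;r',\ln^{-C}d)\le\alpha'$.*
2. *$G_\sigma(r')\le\alpha'$ for some $\sigma\in[\sqrt d/\ln^Cd,\ \sqrt d]$.*
3. *Some two-layer ReLU network of width at most $\exp(\ln^Cd)$ has $R^*(f';r',\ln^{-C}d)\le\alpha'$.*

Joint robustness is essential here. The contrast task has one small network with both singular guarantees at constant radii. By (1), it fails all three statements for every $r>0$ and $\alpha<1/2$.

## 4. Implications for Evaluation

Tsai et al. [4] compare models by an area-under-curve score over pairs $(\epsilon_x,\epsilon_w)$. Theorem 1 bounds scores of this kind for every training method. Suppose $A=\kappa\sqrt{2J\ln(2md)/d}\le1/2$. Integrating (1), with each loss term capped at one, shows that worst-case accuracy averaged over $(0,1]^2$ is at most

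$$1-R_0+O\big(A\ln^2(1/A)+d^{-1/2}\big).$$

For fixed $\kappa$ and $J$ and polynomial width, the advantage over cluster-wise guessing vanishes as $d$ grows, even if accuracy is high along both axes.

The proof also supplies a test that uses no gradients. For $J=1$, draw a random sign vector $u$, let $v$ be a sum of centered unlabeled samples, install $\hat W_{u,v}$, and evaluate on the inputs $T_u(x)$.

## 5. Conclusion

On subgaussian data, non-singular robustness is limited by the product of the two radii, and exceeding the limit by a polynomial factor costs superpolynomial width at any depth. On arbitrary bounded data, it amounts to solvability under very large Gaussian noise, and two layers of quasi-polynomial width suffice to achieve it.

Our results concern binary labels and a first layer whose entries can be perturbed individually, so they do not cover tied convolutional filters. Theorem 1 is informative only when $J\kappa^2\ln(md)\ll d$. Theorem 4 is an existence result with unoptimized constants, and we do not know whether its width can be made polynomial.

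## References

[1] C. Szegedy et al., "Intriguing properties of neural networks," *ICLR*, 2014.

[2] Y. Liu, L. Wei, B. Luo, and Q. Xu, "Fault injection attack on deep neural network," *ICCAD*, 2017.

[3] T.-W. Weng et al., "Towards certificated model robustness against weight perturbations," *AAAI*, 2020.

[4] Y.-L. Tsai, C.-Y. Hsu, C.-M. Yu, and P.-Y. Chen, "Non-singular adversarial robustness of neural networks," arXiv:2102.11935, 2021.

[5] Y.-L. Tsai et al., "Formalizing generalization and adversarial robustness of neural networks to weight perturbations," *NeurIPS*, 2021.

[6] D. Wu, S.-T. Xia, and Y. Wang, "Adversarial weight perturbation helps robust generalization," *NeurIPS*, 2020.

[7] S. Garg, A. Kumar, V. Goel, and Y. Liang, "Can adversarial weight perturbations inject neural backdoors?," *CIKM*, 2020.

[8] S. Hong, N. Carlini, and A. Kurakin, "Handcrafted backdoors in deep neural networks," *NeurIPS*, 2022.

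[9] K. Meng, D. Bau, A. Andonian, and Y. Belinkov, "Locating and editing factual associations in GPT," *NeurIPS*, 2022.

[10] B. Evans and J. Tanner, "Theory of minimal weight perturbations in deep networks and its applications for low-rank activated backdoor attacks," arXiv:2601.16880, 2026.

[11] F. Tramèr and D. Boneh, "Adversarial training and robustness for multiple perturbations," *NeurIPS*, 2019.

[12] S. Bubeck and M. Sellke, "A universal law of robustness via isoperimetry," *NeurIPS*, 2021.

[13] L. Rauchwerger, S. Jegelka, and R. Levie, "Neural networks with dense computational graphs are not universal approximators," arXiv:2602.07618, 2026.

[14] D. Blackwell, L. Breiman, and A. J. Thomasian, "The capacities of certain channel classes under random coding," *Ann. Math. Statist.*, 1960.

[15] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: positivity, constraints," *IEEE Trans. Inf. Theory*, 1988.

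[16] J. Cohen, E. Rosenfeld, and Z. Kolter, "Certified adversarial robustness via randomized smoothing," *ICML*, 2019.

[17] R. Eldan, "Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations," *Geom. Funct. Anal.*, 2018.

[18] M. Goldmann, J. Håstad, and A. Razborov, "Majority gates vs. general weighted threshold gates," *Comput. Complexity*, 1992.

[19] Y. Freund and R. Schapire, "Game theory, on-line prediction and boosting," *COLT*, 1996.

[20] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[21] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, 1952.

## A. Proof of Theorems

### A.1. Theorem 1: Product Law

Put $a=\epsilon_x/2$ and fix an integer $k\ge0$. Draw independent copies $(c_i,\xi_i,y_i)$ for $i=0,\dots,k$, and an independent uniform $u$. The test point is $x_0=\mu_{c_0}+\xi_0$. The attacker uses $v=\xi_1+\dots+\xi_k$, which is independent of it.

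Let $p_k$ be the probability that $(u,v)$ is inadmissible. Every admissible pair is one of the attacks in the definition of $R_1$. Averaging over $(u,v)$ and using parts 1 and 2 of Lemma 1 gives

$$R_1\ge\Pr\big[y_0f(T_u(x_0+v))\le0\big]-p_k-\frac4{\epsilon_x^2d}.$$

Now $x_0+v=\mu_{c_0}+\Xi$, where $\Xi=\sum_{i=0}^k\xi_i$ is invariant under permutations of the samples. Let $\hat p_{j,\pm}$ be the fraction of the $k+1$ samples with $c_i=j$ and $y_i=\pm1$. Then

$$
\begin{aligned}
\Pr\big[y_0f(T_u(x_0+v))\le0\big]
&\overset{(a)}=\mathbb E\,\frac1{k+1}\sum_{i=0}^k\mathbb 1\big(y_if(T_u(\mu_{c_i}+\Xi))\le0\big)\\
&\overset{(b)}\ge\mathbb E\sum_j\min(\hat p_{j,+},\hat p_{j,-})
=\frac12-\frac12\sum_j\mathbb E|\hat p_{j,+}-\hat p_{j,-}|\\
&\overset{(c)}\ge R_0-\frac12\sum_j\sqrt{\frac{\Pr[c=j]}{k+1}}
\ \ge\ R_0-\frac12\sqrt{\frac J{k+1}} .
\end{aligned}
$$

Step (a) is exchangeability. Step (b) holds because all samples of one cluster receive the same score, so at least one of the two labels is wrong throughout that cluster. For (c), the difference $\hat p_{j,+}-\hat p_{j,-}$ is an average of $k+1$ independent copies of $y\mathbb 1(c=j)$, whose variance is at most $\Pr[c=j]$. The last step is Cauchy–Schwarz. Therefore

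$$R_1\ge R_0-\frac12\sqrt{\frac J{k+1}}-p_k-\frac4{\epsilon_x^2d}.\tag{3}$$

For (1), take $k=\lfloor\epsilon_x^2\epsilon_w^2d/(8\kappa^2\ln(2md))\rfloor$. If $k=0$, then $p_k=0$. Otherwise $v$ is $\kappa\sqrt k$-subgaussian, and part 3 of Lemma 1 gives $p_k\le1/d$. Substituting into (3) proves (1).

For (2), define admissibility by the Frobenius ball. Inequality (3) is unchanged, and

$$\mathbb E\|\hat W_{u,v}-W\|_F^2=\frac{\mathbb E\|WP_uv\|_2^2}{a^2d}\le\frac{k\kappa^2\|W\|_F^2}{a^2d}.$$

By Markov's inequality, $p_k\le k/K$ with $K=a^2\epsilon_w^2d/\kappa^2$. Take $k=\lfloor J^{1/3}K^{2/3}\rfloor$. The two middle terms of (3) then cost at most $\frac32(J/K)^{1/3}$. Since $\frac32\cdot4^{1/3}<3$, this proves (2). ∎

### A.2. Theorem 2: Single-Layer Construction

Let $n\in[d,2d)$ be a power of two. Let $H$ consist of $d$ columns of an $n\times n$ Hadamard matrix, so that $H^\top H=nI$. Define

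$$f(x)=f_0\big(n^{-1}H^\top(\rho(Hx)-\rho(-Hx))\big).$$

Then $f=f_0$, and the first layer consists of the blocks $H$ and $-H$.

Perturb these blocks by $\Delta_+$ and $\Delta_-$, and the input by $\delta$. The function $\rho$ is $1$-Lipschitz, the matrix $n^{-1}H^\top$ has operator norm $n^{-1/2}$, and $\|\Delta_\pm\delta\|_2\le\sqrt n\,\epsilon_x\epsilon_wd$. So $f_0$ is evaluated at a point $x'$ with

$$\|x'-x\|_2\le\epsilon_x\sqrt d+2\epsilon_x\epsilon_wd+\frac{\|\Delta_+x\|_2+\|\Delta_-x\|_2}{\sqrt n}.$$

The first two terms sum to at most $r\sqrt d/2$. Since $\mathbb E\|\Delta_\pm x\|_2^2\le\kappa^2\epsilon_w^2nd$, the third term has second moment at most $4\kappa^2\epsilon_w^2d$. It exceeds $r\sqrt d/2$ with probability at most $16\kappa^2\epsilon_w^2/r^2$. Outside this event, $\|x'-x\|_2\le r\sqrt d$ for every $\delta$. ∎

### A.3. Theorem 3: All-Layer Construction

Set

$$q=\lceil2304\Lambda^2d\rceil,\qquad b=\sqrt{qh/72},\qquad M=\lceil he^{40q}\rceil,\qquad\mu_0=be^{-3q}.$$

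The range of $\Lambda$ gives $q\le2305\Lambda^2d\le h$ and $\Lambda d\le b/4$. For $w_1,\dots,w_M\in\{\pm1\}^h$, let

$$f(x)=\sum_{j=1}^M\rho(\langle w_j,x^+\rangle-b)-\sum_{j=1}^M\rho(\langle w_j,x^-\rangle-b).$$

Its width $2M$ is at most $d\,e^{C\Lambda^2d}$. Below, $\zeta$ is uniform on $\{\pm1\}^h$.

**Signal.** Let $\mu=\mathbb E\rho(\sum_i\zeta_i-2b)$. Split the coordinates into $q$ blocks, each of size at least $h/(2q)$. A sum $X$ of $n$ random signs has $\mathbb EX^2=n$ and $\mathbb EX^4\le3n^2$. The Paley–Zygmund inequality and symmetry give $\Pr[X\ge\sqrt n/2]\ge3/32>e^{-3}$. If this event occurs in every block, then $\sum_i\zeta_i\ge\sqrt{qh/8}=3b$. Hence $\mu\ge\mu_0$.

**Interference.** Put $\chi(t)=\rho(|t|-b/4)$ and $\omega^2=h/200^2$, so that $b^2/\omega^2\ge555q$. If $\|z\|_\infty\le1/200$, then $\langle z,\zeta\rangle$ is $\omega$-subgaussian, and

$$\mathbb E\chi(\langle z,\zeta\rangle)\le\int_{b/4}^\infty2e^{-t^2/(2\omega^2)}dt\le\frac{8\omega^2}{b}e^{-b^2/(32\omega^2)}\le be^{-17q}\le10^{-6}\mu_0.\tag{4}$$

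**Choice of the weights.** Draw the $w_j$ independently and uniformly, and define

$$A(\zeta)=\frac1M\sum_j\rho(\langle w_j,\zeta\rangle-2b),\qquad I=\sup_{\|z\|_\infty\le1/200}\ \frac1M\sum_j\chi(\langle w_j,z\rangle).$$

For a $1$-Lipschitz $\chi$ and independent random signs $s_j$, the symmetrization and contraction inequalities [20] state that

$$\mathbb E\sup_z\frac1M\sum_j\big(\chi(\langle w_j,z\rangle)-\mathbb E\chi(\langle w_j,z\rangle)\big)\le2\,\mathbb E\sup_z\frac1M\sum_js_j\langle w_j,z\rangle .$$

The right side is at most $h/\sqrt M\le\sqrt{72}\,e^{-17q}\mu_0\le10^{-6}\mu_0$. With (4), this gives $\mathbb EI\le2\cdot10^{-6}\mu_0$.

For each fixed $\zeta$, the variable $A(\zeta)$ has mean $\mu$ and variance at most $h/M$. Thus $\mathbb E|A(\zeta)-\mu|\le10^{-6}\mu_0$. We may therefore fix the $w_j$ so that

$$I+\mathbb E_\zeta|A(\zeta)-\mu|\le3\cdot10^{-6}\mu_0.\tag{5}$$

**Robustness.** Fix radii as in the theorem and fix a weight perturbation. Let $\Delta_{s,j}\in\mathbb R^d$ be the change to the incoming weights of neuron $j$ of half $s\in\{+,-\}$. Put

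$$N(x)=\frac1M\sum_{s,j}\chi(\langle\Delta_{s,j},x\rangle).$$

Conditioning on $y$ and applying (4) gives $\mathbb EN\le2\cdot10^{-6}\mu_0$.

Let $\delta$ be any input perturbation. The cross term $\langle\Delta_{s,j},\delta\rangle$ and the change of bias together have size at most $\Lambda d+\epsilon_wb\le b/2$. Also $|t|\le b/4+\chi(t)$ for all $t$. So the pre-activation of neuron $(s,j)$ differs from $\langle w_j,x^s\rangle-b$ by at most

$$b+\chi(\langle w_j,\delta^s\rangle)+\chi(\langle\Delta_{s,j},x\rangle).$$

Let $U_s$ be the average perturbed activation in half $s$. Since $x^{-y}=0$,

$$U_y\ge A(x^y)-I-N(x),\qquad U_{-y}\le I+N(x).$$

We have $y\hat f(\hat x)/M\ge(1-\epsilon_w)U_y-(1+\epsilon_w)U_{-y}$, which is positive if $U_y>2U_{-y}$. An error for any $\delta$ therefore implies

$$|A(x^y)-\mu|+3I+3N(x)\ge\mu_0 .$$

By (5) and Markov's inequality, this event has probability at most $15\cdot10^{-6}$. ∎

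### A.4. Theorems 4 and 5: Collapse of Depth

**Proof of Theorem 5(a).** Use Lemma 1 with $a=\gamma\epsilon_x/2$ and $v=\sigma g$. By part 3 and the choice of $\sigma$, the pair $(u,v)$ is inadmissible with probability at most $\gamma/2$. Put

$$\phi(z)=\Pr_u[f(T_u(z))>0],\qquad S(x)=\mathbb E\phi(x+\sigma g).$$

Let $q(x,y)$ be the probability, over $(u,g)$, that $(u,v)$ is admissible and some $\hat x\in\mathbb B_x(\epsilon_x)$ has $yF(\hat W_{u,v}\hat x)\le0$. By Fubini's theorem, $\mathbb Eq\le R_1(f;\epsilon_x,\epsilon_w)$.

Fix $(x,y)$ and $x'\in\mathbb B_x((1-\gamma)\epsilon_x)$. Then $\|x'\|_2^2\le4d$. By part 2, $T_u(x')\in\mathbb B_x(\epsilon_x)$ except with probability $16/(\gamma^2\epsilon_x^2d)\le\gamma/2$. Part 1 now gives

$$|S(x')-\mathbb 1(y=1)|\le\Pr_{u,g}\big[yf(T_u(x'+\sigma g))\le0\big]\le q(x,y)+\gamma .$$

The right side does not depend on $x'$. Take the supremum over $x'$ and then the expectation. ∎

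For part (b) we need three lemmas. Throughout, let

$$Q=[-2,2]^d,\qquad\eta=\frac\gamma2,\qquad\kappa^2=\frac{\eta^4\sigma^4}{1024\,d},\qquad\Theta=\Big[-\frac Bd,\frac Bd\Big]^d .$$

Then $B/d=2/\kappa^2$ and $B\ge2^{15}$. Fix $S\in\mathcal S_\sigma$ and $\tau\in[0,1]$, and set

$$Z=\{(x,y)\in Q\times\{\pm1\}:\ y(S(x)-\tau)\ge\eta\}.$$

This set is compact because $S$ is continuous. Lemmas 3 and 4 are trivial if it is empty.

**Lemma 2 (smoothed scores are nearly constant on subgaussian measures).** *Let $x\in Q$ be random with mean $\mu$, and let $\xi=x-\mu$ be $\kappa$-subgaussian. Then $\mathbb E|S(x)-S(\mu)|\le\eta/4$.*

*Proof:* We use the standard second-moment computation for Gaussian likelihood ratios. Put

$$L_\xi(g)=\exp\big(\langle g,\xi\rangle/\sigma-\|\xi\|_2^2/(2\sigma^2)\big).$$

Then $S(\mu+\xi)=\mathbb E_g[\phi(\mu+\sigma g)L_\xi(g)]$, $\mathbb E_gL_\xi=1$, and $\mathbb E_gL_\xi L_{\xi'}=e^{\langle\xi,\xi'\rangle/\sigma^2}$.

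Let $\psi(\xi)$ be the sign of $S(\mu+\xi)-S(\mu)$. Let $\xi'$ be an independent copy of $\xi$, and put $X=\langle\xi,\xi'\rangle/\sigma^2$. Two applications of Cauchy–Schwarz give

$$
\begin{aligned}
\mathbb E|S(x)-S(\mu)|&=\mathbb E_g\Big[\big(\phi(\mu+\sigma g)-\tfrac12\big)\,\mathbb E_\xi\,\psi(\xi)(L_\xi(g)-1)\Big]\\
&\le\tfrac12\big(\mathbb E\,\psi(\xi)\psi(\xi')(e^X-1)\big)^{1/2}\le\tfrac12\big(\mathbb E(e^X-1)^2\big)^{1/4}.
\end{aligned}
$$

Jensen's inequality gives $\mathbb Ee^X\ge1$. Conditioning on $\xi'$ and using $\|\xi'\|_2^2\le16d$ gives $\mathbb Ee^{2X}\le e^{32\kappa^2d/\sigma^4}=e^{\eta^4/32}$. Thus $\mathbb E(e^X-1)^2\le e^{\eta^4/32}-1\le\eta^4/16$. ∎

**Lemma 3 (a vote of bounded templates).** *There is a probability measure $\nu$ on pairs $(\theta,z)\in\Theta\times\{\pm1\}$ such that*

$$\mathbb E_\nu\big[(zy-\tfrac12)\,e^{\langle\theta,x\rangle}\big]\ge0\qquad\text{for every }(x,y)\in Z.$$

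*Proof:* A zero-sum game with compact metric strategy sets and a continuous payoff has a value and optimal mixed strategies [21]. It therefore suffices, for each probability measure $\pi$ on $Z$, to find one pair $(\theta,z)$ with $\mathbb E_\pi[(zy-\frac12)e^{\langle\theta,x\rangle}]\ge0$.

Choose $\theta$ to maximize

$$\Phi(\theta)=\ln\mathbb E_\pi e^{\langle\theta,x\rangle}-\frac{\kappa^2}2\|\theta\|_2^2$$

over all of $\mathbb R^d$. A maximizer exists because the first term grows at most linearly. Let $\pi_\theta$ be the probability measure with density proportional to $e^{\langle\theta,x\rangle}$ with respect to $\pi$. Let $\mu\in Q$ be the mean of $x$ under $\pi_\theta$.

The equation $\nabla\Phi(\theta)=0$ reads $\mu=\kappa^2\theta$, so $\theta\in\Theta$. For every $\lambda$, the inequality $\Phi(\theta+\lambda)\le\Phi(\theta)$ reads

$$\ln\mathbb E_{\pi_\theta}e^{\langle\lambda,x\rangle}\le\langle\lambda,\mu\rangle+\frac{\kappa^2}2\|\lambda\|_2^2 .$$

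So $x-\mu$ is $\kappa$-subgaussian under $\pi_\theta$, and Lemma 2 applies.

Take $z=1$ if $S(\mu)>\tau$, and $z=-1$ otherwise. Every $(x,y)\in Z$ with $y\ne z$ has $|S(x)-S(\mu)|\ge\eta$. By Markov's inequality, $\pi_\theta(y\ne z)\le1/4$. Hence $\mathbb E_{\pi_\theta}[zy-\frac12]\ge0$, which is the required inequality up to a positive factor. ∎

**Lemma 4 (robust realization).** *There is a network $f'(x)=\sum_{i=1}^Nz_i\,\rho(\langle\theta_i,x\rangle-b_i)$, with $N=\lceil d\,e^{11B}\rceil$ and $z_i\in\{\pm1\}$, such that $y\hat f'(x)>0$ for every $(x,y)\in Z$ and every perturbation $\hat f'$ of radius $1/(50B)$.*

*Proof:* Draw the pairs $(\theta_i,z_i)$ independently from $\nu$. Draw the $b_i$ independently with density $e^b/K$ on $[-3B,3B]$, where the normalizing constant satisfies $K\le e^{3B}$. For $|p|\le2B+1$, integration gives

$$\mathbb E\rho(p-b)=\frac{e^p}K\Big(1-(1+p+3B)e^{-(p+3B)}\Big)\in\Big[0.99\,\frac{e^p}K,\ \frac{e^p}K\Big].\tag{6}$$

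Partition $Q$ into cubes of side at most $1/(10B)$. For each cube and each label, select one point of $Z$ if there is one. This gives $Z_0\subseteq Z$ with $|Z_0|\le2(41B)^d$. Every $(x,y)\in Z$ has some $(x_0,y)\in Z_0$ with $|\langle\theta,x-x_0\rangle|\le0.1$ for all $\theta\in\Theta$.

On $Q$, a weight perturbation of radius $1/(50B)$ changes each pre-activation by at most $(2B+3B)/(50B)=0.1$. It changes each output weight by less than $0.01$. Hence, for all such perturbations, $y\hat f'(x)\ge\sum_iY_i(x_0,y)$, where

$$Y_i(x_0,y)=\begin{cases}0.99\,\rho(\langle\theta_i,x_0\rangle-b_i-0.2),&z_i=y,\\-1.01\,\rho(\langle\theta_i,x_0\rangle-b_i+0.2),&z_i\ne y.\end{cases}$$

Fix $(x_0,y)\in Z_0$, and let $U_\pm=\mathbb E_\nu[e^{\langle\theta,x_0\rangle}\mathbb 1(z=\pm y)]$. Lemma 3 says that $U_+\ge3U_-$. Since $|\langle\theta,x_0\rangle|\le2B$, it follows that $U_+\ge\frac34e^{-2B}$. By (6),

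$$\mathbb EY_i\ge\frac{0.99^2e^{-0.2}U_+-1.01\,e^{0.2}U_-}{K}\ge\frac{0.39\,U_+}K\ge\frac{e^{-5B}}4 .$$

The $Y_i$ are independent, and $|Y_i|\le6B$. Hoeffding's inequality and $B\ge2^{15}$ give

$$\Pr\Big[\sum_iY_i\le0\Big]\le\exp\Big(-\frac{Ne^{-10B}}{1152B^2}\Big)\le\exp\Big(-\frac{d\,e^B}{1152B^2}\Big)<\frac1{2(41B)^d}.$$

A union bound over $Z_0$ shows that some draw has the required property. ∎

**Proof of Theorem 5(b).** Choose $S\in\mathcal S_\sigma$ such that

$$D(x,y)=\sup_{x'\in\mathbb B_x(r)}|S(x')-\mathbb 1(y=1)|$$

has mean at most $G_\sigma(r)+\eta$. Call $(x,y)$ *good* if $\mathbb B_x(r)\times\{y\}\subseteq Z$. We have $\mathbb B_x(r)\subseteq Q$. So an example with $y=1$ is good when $\tau\le1-D-\eta$, and an example with $y=-1$ is good when $\tau\ge D+\eta$.

If $\tau$ is uniform on $[0,1]$, each example fails to be good with probability at most $D+\eta$. Hence, for some fixed $\tau$, the examples that are not good have probability at most $G_\sigma(r)+2\eta=G_\sigma(r)+\gamma$.

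Apply Lemma 4 with this $S$ and $\tau$. The resulting network is correct on every good example under every input perturbation of radius $r$ and every weight perturbation of radius $1/(50B)$. This proves Theorem 5(b), and with it Theorem 4. ∎
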